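# HEDGING BOUNDS FOR OPERATOR STABLE RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator stable laws allow each asset to have its own tail index. We show that this freedom restricts the dependence between assets. Suppose that the exponent is diagonal, that there is no normal component, and that an asset of index $\alpha_0$ is hedged with any number of assets whose indices take $p$ values $\alpha_1,\dots,\alpha_p$ other than $\alpha_0$. Then, whatever the spectral measure, every linear hedge leaves at least the fraction $B=\prod_j|\alpha_0-\alpha_j|/(\alpha_0+\alpha_j-\alpha_0\alpha_j)$ of the trimmed volatility, and this constant is attained. When all indices lie in $(1,2)$ we also bound nonlinear hedges. In dimension $d$, the mutual information between the asset and all the others is at most $\log(1/B)+\varepsilon\log(d\log d)+O(\varepsilon\log(p/\varepsilon))$, where $\varepsilon=1/\alpha_0-1/2$. Examples show that the coefficients of $\log(1/B)$ and $\log d$ are best possible. If $\alpha_0\to2$ while the other indices stay fixed in $(1,2)$, the model forces this information to zero if and only if $(2-\alpha_0)\log d\to0$.

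*Key words and phrases.* operator stable laws, spectral measure, Müntz polynomials, mutual information, gradient estimates.

## 1. Introduction

A portfolio model has to describe both the tails of the individual assets and the dependence between them. Meerschaert and Scheffler [10] propose operator stable laws for this purpose. A matrix exponent sets the tail indices, and a spectral measure sets the dependence. Their exchange rate example has two factors, with estimated indices 1.998 and 1.656. In their Remark 8.4 they note that rounding the first index to 2 forces the factors to be independent, and they suggest keeping the value 1.998 so that the spectral measure can model dependence.

In this paper we determine how much dependence a spectral measure can supply. We measure it by how well one asset can be hedged with assets of other indices. For linear hedges and a diagonal exponent there is an exact answer, which does not involve the number of assets. In the exchange rate example, no spectral measure allows a position in one factor to remove as much as one percent of the trimmed volatility of the other.

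Nonlinear hedges can profit from a large number of assets. For indices between 1 and 2 we find the exact power of the dimension that they gain. This yields a quantitative form of the classical theorem that the normal part of an operator stable law is independent of the rest. The results are stated in Sections 3–5, and the main proofs follow in Sections 6–8.

## 2. Trimmed volatility

A random vector $Y$ is *full* if it is not supported on a hyperplane. It is *operator stable* with exponent $E$ if the sum of $n$ independent copies has the law of $n^EY$ up to a shift, for every $n$. We number coordinates from 0 and write $e_0$ for the first coordinate vector. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Basic Assumptions:** $Y=(Y_0,Z)$ is a full operator stable random vector on $\mathbb R^d$, $d\ge2$, with $Y_0$ real and with a diagonal exponent $E$. The first diagonal entry is $a_0=1/\alpha_0$, and each of the others is one of the numbers $a_j=1/\alpha_j$, $1\le j\le p$. The indices $\alpha_0,\dots,\alpha_p$ are distinct and lie in $(0,2)$.

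Such a law has no normal component. Its Lévy measure $\phi$ has the form

$$\int g\,d\phi=\int_{\|u\|=1}\int_0^\infty g(s^{-E}u)\,ds\,\lambda(du),\tag{2.1}$$

where the finite measure $\lambda$ is the spectral measure, see Example 4.1 in [10]. Define

$$\varepsilon=a_0-\frac12,\qquad B=\prod_{j=1}^p\frac{|a_0-a_j|}{a_0+a_j-1}=\prod_{j=1}^p\frac{|\alpha_0-\alpha_j|}{\alpha_0+\alpha_j-\alpha_0\alpha_j}.\tag{2.2}$$

Then $0<B<1$. Each index contributes one factor, however many assets share it.

A nonzero portfolio $\theta\cdot Y$ has infinite variance. For $\delta>0$ we define its *trimmed volatility* $\sigma_\delta(\theta)$ by

$$\sigma_\delta(\theta)^2=\inf\Big\{\int_A(\theta\cdot y)^2\phi(dy):\ \phi(A^c)\le\delta\Big\}.\tag{2.3}$$

Think of $Y$ as the value at time one of a Lévy process. The integral in (2.3) is the variance of $\theta\cdot Y$ given that no jump falls outside $A$. Thus $\sigma_\delta(\theta)$ is the volatility left after we set aside the worst shocks, arriving at rate $\delta$.

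For $\theta\ne0$, fullness and (2.1) show that $\phi\{|\theta\cdot y|>c\}$ decreases continuously from infinity to zero. The best set is $A=\{|\theta\cdot y|\le c\}$ with $\phi(A^c)=\delta$, and

$$\sigma_\delta(\theta)^2=\sup_{c>0}\Big\{\int\min\big((\theta\cdot y)^2,c^2\big)\,\phi(dy)-\delta c^2\Big\}.\tag{2.4}$$

In particular $\sigma_\delta(\theta)$ is positive and depends only on the law of $\theta\cdot Y$. Put $\sigma=\sigma_1(e_0)$, a scale parameter for $Y_0$. Since $\phi\{|y_0|>r\}$ is a multiple of $r^{-\alpha_0}$, we have

$$\sigma_\delta(e_0)=\sigma\delta^{-\varepsilon},\qquad \phi\{|y_0|>r_\delta\}=\delta\quad\text{for }r_\delta=\sqrt{2\varepsilon}\,\sigma\delta^{-a_0}.\tag{2.5}$$

Sharpe [15] shows that the normal and nonnormal parts of an operator stable law are independent. This corresponds to the endpoint $\alpha_0=2$, where $B=1$. We know of no earlier bound on hedging error or mutual information that holds for all spectral measures when $\alpha_0<2$. Chang and Chen [6] compute the maximal correlation between the two coordinate processes of a Lévy process. That coefficient can equal one for any pair of indices, as in Example 3.2, so it does not detect the restriction studied here. The closest analogue is Gaussian. Amblard, Coeurjolly, Lavancier and Philippe [1] find the largest correlation between jointly self-similar fractional Brownian motions with different Hurst indices.

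## 3. Linear hedges

A linear hedge of $Y_0$ is a portfolio with $\theta_0=1$. Short positions and arbitrary leverage are allowed.

**Theorem 3.1.** *Under the basic assumptions, for all $\theta\in\mathbb R^d$ and $\delta>0$,*

$$\sigma_\delta(\theta)\ \ge\ B\,|\theta_0|\,\sigma_\delta(e_0).\tag{3.1}$$

*For any indices and any $d\ge p+1$ there is a law for which, at every $\delta$, some linear hedge gives equality.*

The inequality is proved in Section 6. The extremal law is as follows.

**Example 3.2.** Take $d=p+1$ and let $\phi$ be the image of Lebesgue measure on $(0,\infty)$ under

$$s\mapsto\big(\sqrt{2\varepsilon}\,s^{-a_0},s^{-a_1},\dots,s^{-a_p}\big).$$

All assets respond to one stream of shocks. The law is full because distinct powers are linearly independent, and $\sigma=1$. The equality case of Proposition 6.1 below gives, for each $\delta$, a hedge $\theta^\delta$ with

$$\int_{|y_0|\le r_\delta}(\theta^\delta\cdot y)^2\phi(dy)=B^2\delta^{-2\varepsilon}.\tag{3.2}$$

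Hence equality holds in (3.1). For larger $d$, add independent assets.

The constant $B$ also governs the quantiles of the hedging error, with no trimming.

**Corollary 3.3.** *Under the basic assumptions, for every linear hedge $\theta$, every real $x$ and every $r>0$,*

$$\mathbb P(|\theta\cdot Y-x|\le r)\le C\Big(\frac r{B\sigma}\Big)^{\alpha_0/2}.$$

*In Example 3.2 there is a number $x_\delta$ such that $\mathbb P(|\theta^\delta\cdot Y-x_\delta|>KB\delta^{-\varepsilon})\le\delta+K^{-2}$ for all $K>0$.*

*Proof.* The concentration inequality for infinitely divisible laws (see Chapter III of Petrov [12]) bounds the first probability by $CV^{-1/2}$, where $V=\int\min(1,(\theta\cdot y)^2/r^2)\,d\phi$. Either $\phi\{|\theta\cdot y|>r\}>\delta$, or $\{|\theta\cdot y|\le r\}$ is admissible in (2.3). Hence $V\ge\min(\delta,B^2\sigma^2\delta^{-2\varepsilon}/r^2)$. Take $\delta=(B\sigma/r)^{\alpha_0}$.

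For the second claim, a jump with $|y_0|>r_\delta$ occurs with probability at most $\delta$. Given that there is none, use (3.2) and Chebyshev's inequality. □

**Example 3.4.** For the indices 1.998 and 1.656 in Example 8.1 of [10],

$$B=0.342/0.345312\approx0.9904.$$

This applies whichever factor is hedged with the other. The independent model leaves all of the trimmed volatility, and every dependent model leaves more than 99 percent of it. The restriction is much weaker for nearby indices away from 2. The indices 1.7 and 1.6 give $B\approx0.17$.

**Remark 3.5.** Let $\alpha_0,\alpha_1,\dots$ be an infinite sequence of distinct indices. One minus the $j$th factor in (2.2) is comparable to $\alpha_j(2-\alpha_j)$, with constants depending on $\alpha_0$. Hence $B\to0$ as $p\to\infty$ if and only if

$$\sum_j\alpha_j(2-\alpha_j)=\infty.$$

By Corollary 3.3, this is exactly the condition for the existence of models with $\sigma=1$, and linear hedges, whose suitably centered errors tend to zero in probability.

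**Remark 3.6.** Theorem 3.1 applies to the model in Example 5.5 of [10] when it has no normal component. Given a portfolio, let $Y_0$ be its part in one spectral subspace, and let $Z$ list the coordinates in the other subspaces. The portfolio then retains an explicit fraction of the trimmed volatility of each of its spectral parts.

## 4. Trimmed regression

The restriction extends to data that are only attracted to an operator stable law. Suppose that $X,X_1,X_2,\dots$ are IID and that

$$n\mathbb P(A_nX\in U)\to\phi(U)\tag{4.1}$$

for Borel sets $U$ bounded away from zero with $\phi$-null boundary. Here $\phi$ is as in the basic assumptions, and the $A_n$ are diagonal with positive entries. This is the setting of Section 4 in [10]. Let $L_n(\theta)$ be the sum of the $n-k$ smallest of the numbers $(\theta\cdot X_t)^2$, $1\le t\le n$. Least trimmed squares regression of the first asset on the others minimizes $L_n(\theta)$ subject to $\theta_0=1$.

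**Theorem 4.1.** *In this setting, if $k\to\infty$ and $k/n\to0$, then for every $\gamma>0$*

$$\mathbb P\Big(\inf_{\theta_0=1}L_n(\theta)<(B^2-\gamma)L_n(e_0)\Big)\to0.$$

Thus the trimmed coefficient of determination is asymptotically at most $1-B^2$. For the indices 1.998 and 1.656, this is less than 0.02.

*Proof.* Let $m=\lfloor n/k\rfloor$, and let $\phi_n$ put mass $1/k$ at each point $A_mX_t$. If $g$ is bounded, continuous and zero near the origin, then $\int g\,d\phi_n$ has mean tending to $\int g\,d\phi$ and variance $O(1/k)$. Passing to subsequences, we may assume that $\phi_n\to\phi$ vaguely, almost surely.

Let $V_n(\theta)$ be the right side of (2.4) with $\phi_n$ in place of $\phi$ and $\delta=1$. Then $kV_n(\theta)=L_n(A_m\theta)$, so

$$\inf_{\theta_0=1}L_n(\theta)/L_n(e_0)=\inf_{\theta_0=1}V_n(\theta)/V_n(e_0).$$

If $\theta_n\to\theta$, vague convergence and (2.4) give $\liminf V_n(\theta_n)\ge\sigma_1(\theta)^2$. If $\|\theta_n\|\to\infty$, the same fact applied to $\theta_n/\|\theta_n\|$ gives $V_n(\theta_n)\to\infty$. By Theorem 3.1, the numerator on the right has lower limit at least $B^2\sigma^2$.

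For $r>r_1$ we have $\phi_n\{|y_0|>r\}<1$ with probability tending to one. On this event $V_n(e_0)\le\int_{|y_0|\le r}y_0^2\,d\phi_n$. The last integral has variance $O(1/k)$, and by Karamata's theorem its mean tends to $\int_{|y_0|\le r}y_0^2\,d\phi$. This decreases to $\sigma^2$ as $r\downarrow r_1$. □

## 5. Nonlinear hedges

A hedge built from options pays a nonlinear function $g(Z)$. A measure of dependence that accounts for all such functions is the mutual information

$$I(Y_0;Z)=h(Y_0)-h(Y_0\mid Z),$$

where $h$ denotes differential entropy. By Pinsker's inequality, the law of $Y$ is within $\sqrt{I/2}$ in total variation of the model in which $Y_0$ and $Z$ are independent. For the nonlinear results we assume finite means, so that $0<\varepsilon<1/2$.

**Theorem 5.1.** *Suppose that the basic assumptions hold and all indices lie in $(1,2)$. Then for every measurable $g$ and every $r>0$,*

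$$\mathbb P(|Y_0-g(Z)|\le r)\le C\,(p^3d\log d)^{\varepsilon}\,\frac r{B\sigma}.\tag{5.1}$$

*Moreover,*

$$I(Y_0;Z)\le\log(1/B)+\varepsilon\log(d\log d)+C\varepsilon\log(p/\varepsilon).\tag{5.2}$$

Let $I_{\max}$ be the supremum of $I(Y_0;Z)$ over all laws satisfying the basic assumptions for given $d$ and $\alpha_0,\dots,\alpha_p$.

**Theorem 5.2.** *Suppose that all indices lie in $(1,2)$, and write $b=\log(1/B)$.*

*(a) If $d=p+1$, then $|I_{\max}-b|\le C\varepsilon\log\big(p(1+b)/\varepsilon\big)$.*

*(b) If all indices are fixed and $d\to\infty$, then $I_{\max}=\varepsilon\log d+O(\log\log d)$.*

*(c) If $\alpha_1,\dots,\alpha_p$ are fixed, $\alpha_0\to2$, and $d$ varies in any way, then*

$$I_{\max}=(1+o(1))\,\varepsilon\log d+o(1).$$

*In particular, in case (c), $I_{\max}\to0$ if and only if $(2-\alpha_0)\log d\to0$.*

**Remark 5.3.** For two factors with $\alpha_1$ fixed, $\log(1/B)=O(\varepsilon)$ as $\alpha_0\to2$. Every bivariate model is then within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of independence in total variation, uniformly in the spectral measure. By part (c), a fixed amount of dependence requires a number of assets that is exponential in $1/(2-\alpha_0)$.

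## 6. Hedging bound proof for linear hedges

Along each curve $s\mapsto s^{-E}u$ in (2.1), a portfolio is a linear combination of powers of $s$, called a Müntz polynomial. The distance from one power to the span of the others on an interval is classical, see [3]. We need to show that an optimal choice of the trimmed set cannot reduce this distance. Borwein and Erdélyi [4] prove Remez-type inequalities for Müntz polynomials in the supremum norm. We borrow the device of closing gaps and moving zeros from that subject, and apply it to a single coefficient in $L^2$.

Let $\mathcal F$ be the set of functions $f(s)=s^{-a_0}+\sum_{j=1}^pc_js^{-a_j}$ with real $c_j$. Write $|\cdot|$ for Lebesgue measure on $(0,\infty)$.

**Proposition 6.1.** *If $f\in\mathcal F$ and $A\subset(0,\infty)$ has $|A^c|\le\delta$, then*

$$\int_Af(s)^2\,ds\ \ge\ B^2\int_\delta^\infty s^{-2a_0}\,ds.$$

*When $A=(\delta,\infty)$, equality holds for some $f\in\mathcal F$.*

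*Proof.* On $(\delta,\infty)$ the powers have Gram matrix $\big(\delta^{1-a_i-a_j}/(a_i+a_j-1)\big)$. The minimum of $\int_\delta^\infty f^2$ over $\mathcal F$ is a ratio of two Gram determinants, and Cauchy's determinant formula evaluates it as $B^2\delta^{-2\varepsilon}/(2\varepsilon)$. This settles the case $A=(\delta,\infty)$.

We will use Descartes' rule: a nonzero combination of $m$ distinct powers has at most $m-1$ positive zeros, counted with multiplicity. It implies that for $0<z_1<\dots<z_p$ there is a unique $f_z\in\mathcal F$ vanishing at these points. These zeros are simple, there are no others, and $f_z$ depends smoothly on $z$. Uniqueness gives

$$s^{a_0}f_z(s)=f_{z/s}(1).\tag{6.1}$$

*Moving a zero.* The derivative $g=\partial f_z/\partial z_i$ is a combination of $s^{-a_1},\dots,s^{-a_p}$. It vanishes at $z_m$ for $m\ne i$, and $g(z_i)=-f_z'(z_i)\ne0$. Hence those $p-1$ zeros are simple and are its only zeros. The function $(s-z_i)g(s)/f_z(s)$ therefore extends to a continuous function on $(0,\infty)$ with no zeros. It equals $-1$ at $z_i$, so it is negative everywhere. Thus, if no zero equals 1, the derivative $\partial\log|f_z(1)|/\partial z_i$ has the sign of $z_i-1$. In other words, $|f_z(1)|$ increases when the zeros move away from 1.

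*Zeros of the minimizer.* Remove $(0,\eta]$ from $A$, and let $\eta\to0$ at the end. We may then assume that $A$ is bounded away from zero and, after renaming $\delta$, that $|A^c|=\delta$. Let $f$ minimize $\int_Af^2$ over $\mathcal F$. It is orthogonal in $L^2(A)$ to $s^{-a_1},\dots,s^{-a_p}$.

There can be no points $x_1<\dots<x_m$ in $(0,\infty)$, with $m<p$, such that $f(s)\prod_i(s-x_i)$ has one sign almost everywhere on $A$. Otherwise, take a nonzero combination of $s^{-a_1},\dots,s^{-a_{m+1}}$ vanishing at the $x_i$. It changes sign exactly at those points, so it is not orthogonal to $f$. It follows that $f$ has $p$ sign changes, and hence $f=f_z$ for some $z$. It also follows that $|A\cap(z_i,z_{i+1})|>0$, since otherwise the remaining $p-2$ zeros would serve as the $x_i$.

*Closing the gaps.* Define

$$R(s)=\delta+|A\cap(0,s)|=s+|A^c\cap(s,\infty)|.$$

This map carries Lebesgue measure on $A$ to Lebesgue measure on $(\delta,\infty)$. It is nondecreasing, $R(s)\ge s$, and $R(s)/s$ is nonincreasing. The points $w_i=R(z_i)$ are distinct. For almost every $s\in A$ we have $R(s)\ne w_i$ for all $i$, and each ratio $w_i/R(s)$ lies between 1 and $z_i/s$. Along the straight line from $w/R(s)$ to $z/s$, the zeros stay in order and move away from 1. By (6.1),

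$$s^{a_0}|f_z(s)|\ge R(s)^{a_0}|f_w(R(s))|.$$

Since $R(s)\ge s$, we get $|f_z(s)|\ge|f_w(R(s))|$. Hence $\int_Af_z^2\ge\int_\delta^\infty f_w^2$, and the first paragraph completes the proof. □

*Proof of Theorem 3.1.* Suppose that $\phi(A^c)\le\delta$. Put $A_u=\{s:s^{-E}u\in A\}$ and $\delta(u)=|A_u^c|$, so that $\int\delta(u)\lambda(du)\le\delta$. The function $\theta\cdot s^{-E}u$ is a combination of $s^{-a_0},\dots,s^{-a_p}$ whose first coefficient is $\theta_0u_0$. Proposition 6.1 gives

$$\int_{A_u}(\theta\cdot s^{-E}u)^2ds\ge B^2\theta_0^2\int_{\delta(u)}^\infty(u_0s^{-a_0})^2ds,$$

where the case $\delta(u)=0$ follows by a limit. The set $A^*=\{s^{-E}u:s>\delta(u)\}$ is also admissible in (2.3). Integrating over $u$ yields

$$\int_A(\theta\cdot y)^2d\phi\ge B^2\theta_0^2\int_{A^*}y_0^2\,d\phi\ge B^2\theta_0^2\,\sigma_\delta(e_0)^2.$$

Example 3.2 gives the case of equality. □

## 7. A gradient estimate

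In this section and the next, the basic assumptions hold and all indices lie in $(1,2)$. Center $Y$ to mean zero. The associated Lévy process then satisfies $Y(t)\overset d=t^EY$. For bounded measurable $F$, write $P_tF(x)=\mathbb EF(x+Y(t))$.

The function $\psi(k)=\int(1-\cos k\cdot y)\,d\phi$ is continuous, and is positive for $k\ne0$ by (2.1) and fullness. Since $\psi(t^Ek)=t\psi(k)$, it grows at least linearly. Deleting the jumps with $\|y\|>1$ changes $\psi$ by a bounded amount and leaves a law with all moments, whose density is therefore a Schwartz function. Consequently $Y(t)$ has a bounded smooth density $q_t$ with integrable derivatives. We write $q=q_1$. Each $P_tF$ is smooth with bounded derivatives, and all the entropies below are finite.

The next theorem reduces nonlinear hedges to linear ones.

**Theorem 7.1.** *Let $0<\gamma\le1$ and $\delta=Cpd\,(p^2+\log d+\gamma^{-2})$, with $C$ a sufficiently large absolute constant. For every bounded measurable $F$, the vector $\theta=\nabla P_1F(0)$ satisfies*

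$$\sigma_\delta(\theta)\le\sqrt{\operatorname{Var}F(Y)}+\gamma\|F\|_\infty.$$

Gradient estimates for Lévy semigroups are well developed, see Schilling, Sztonyk and Wang [14]. Here we need explicit dependence on the dimension and no dependence on the spectral measure. We obtain both from entropy growth. The use of entropy increments to compare shifted laws follows the method of Benjamini, Duminil-Copin, Kozma and Yadin [2] for random walks. See also Johnson [8] for entropy derivatives involving stable laws. Define

$$H(y)=\big\|\sqrt{q(\cdot-y)}-\sqrt q\,\big\|_2.$$

**Proposition 7.2.** $\int H(y)^2\phi(dy)\le\operatorname{tr}E\le d$.

*Proof.* Let $W$ be a copy of $Y(\tau)$ independent of $Y$. By scaling,

$$\operatorname{tr}E\,\log(1+\tau)=h(Y+W)-h(Y).$$

The right side is the expected relative entropy of $q(\cdot-W)$ with respect to $q_{1+\tau}$. It is therefore at least $\mathbb E\|\sqrt{q(\cdot-W)}-\sqrt{q_{1+\tau}}\|_2^2$. As $\tau\to0$ we have $\sqrt{q_{1+\tau}}\to\sqrt q$ in $L^2$, so this squared norm equals $H(W)^2+o(1)$, uniformly in $W$.

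For bounded continuous $g$ vanishing near zero, $\tau^{-1}\mathbb Eg(W)\to\int g\,d\phi$ by Corollary 8.9 in Sato [13]. Hence $\int\chi H^2d\phi\le\operatorname{tr}E$ for every continuous $0\le\chi\le1$ vanishing near zero. Let $\chi\uparrow1$. □

**Lemma 7.3.** *If $f$ is a real combination of $s^{-a_0},\dots,s^{-a_p}$, then both $\sup_s s\min(1,f(s)^2)$ and $\int_0^\infty\min(1,f^2)\,ds$ are at most $9p\int_0^\infty(1-\cos f)\,ds$.*

*Proof.* Put $\Lambda=\sum_{j=0}^p(2a_j-1)\le p+1$. We first recall the standard bound (compare [5])

$$sf(s)^2\le\Lambda\int_s^\infty f^2.\tag{7.1}$$

If $(g_i)$ is an orthonormal basis of the span of the functions $e^{-(a_j-1/2)t}$ in $L^2(0,\infty)$, then

$$\sum_i g_i(0)^2=-2\sum_i\langle g_i',g_i\rangle=-2\operatorname{tr}(d/dt)=\Lambda.$$

Thus $g(0)^2\le\Lambda\|g\|_2^2$ on this span. Taking $g(t)=e^{t/2}f(se^t)$ gives (7.1).

For $f\ne0$, let $s_*$ be the largest $s$ with $|f(s)|=1$, and put $V=\int_{s_*}^\infty f^2$. Since $|f|\le1$ beyond $s_*$, we have $V\le3\int(1-\cos f)$. By (7.1), $s_*\le\Lambda V$, and $sf(s)^2\le\Lambda V$ for $s\ge s_*$. Both quantities in the lemma are therefore at most $(1+\Lambda)V\le3pV$. □

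We now separate the large jumps from the small ones. By Plancherel's theorem, $H(y)^2=2\int(1-\cos k\cdot y)\rho(dk)$ for a probability measure $\rho$. Define

$$\kappa(y)=2\sup_{|\tau|\le1}H(\tau y),\qquad m(u)=\int_0^\infty H(s^{-E}u)^2ds>0.$$

Then $\kappa(y)^2\le16\int\min(1,(k\cdot y)^2)\rho(dk)$. Apply Lemma 7.3 to $f(s)=k\cdot s^{-E}u$ and integrate over $k$. This shows that both $s\,\kappa(s^{-E}u)^2$ and $\int_0^\infty\kappa(s^{-E}u)^2ds$ are at most $72p\,m(u)$. Set

$$S(u)=288p\,m(u),\qquad A=\{s^{-E}u:s>S(u)\},\qquad D=288pd.$$

By Proposition 7.2,

$$\phi(A^c)\le D,\qquad\int\kappa^2d\phi\le\frac D4,\qquad\kappa(t^{-E}y)^2\le\frac1{4t}\quad(y\in A,\ t\ge1).\tag{7.2}$$

Our first derivative bound is crude. Let $\ell_t(y)=\sup_{|F|\le1}|y\cdot\nabla P_tF(0)|$. By translation this also bounds $|y\cdot\nabla P_tF(x)|$ for every $x$. By scaling, $\ell_t(y)=\ell_1(t^{-E}y)$.

**Proposition 7.4.** *There is an integer $t_1\le Cp^2$ such that $\int_A\ell_{t_1}^2\,d\phi\le3D$.*

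*Proof.* Let $|F|\le1$ and $G=P_{t+1}F$. Then

$$y\cdot\nabla G(0)=G(y)-G(0)-\int_0^1\big[y\cdot\nabla G(\tau y)-y\cdot\nabla G(0)\big]\,d\tau.$$

Since $y\cdot\nabla G=P_1(y\cdot\nabla P_tF)$ and $\|q(\cdot-\tau y)-q\|_1\le\kappa(y)$, we obtain

$$\ell_{t+1}\le\kappa\,(1+\ell_t).\tag{7.3}$$

On $A$ we have $\kappa\le1/2$, and so $\ell_t\le1+2^{1-t}\ell_1$ for integers $t\ge1$.

Newman's inequality [11] states that $\sup_{[0,1]}|xQ'(x)|\le11(\sum a_j)\sup_{[0,1]}|Q|$ for every combination $Q$ of the powers $x^{a_j}$. For $f$ as in Lemma 7.3, apply it to $Q(x)=f(s/x)$. This gives $|sf'(s)|\le22p\sup_{r\ge s}|f(r)|$. Gronwall's inequality then yields

$$\sup_{r>s}|f(r)|\le t^{22p}\sup_{r>ts}|f(r)|\qquad(t\ge1).$$

Fix $u$ with $S=S(u)<\infty$, and put $\ell^*(s)=\sup_{r>s}\ell_1(r^{-E}u)$, which is finite. Since $\ell_1(r^{-E}u)$ is a supremum of such functions $|f(r)|$, we have $\ell^*(S)\le t^{22p}\ell^*(tS)$. Therefore

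$$\ell^*(tS)=\sup_{s>S}\ell_t(s^{-E}u)\le1+2^{1-t}t^{22p}\,\ell^*(tS).$$

Choose an integer $t\le Cp^2$ with $2^{1-t}t^{22p}\le1/2$. Then $\ell_t\le2$ on $A$, and (7.3) gives $\ell_{t+1}\le3\kappa$ on $A$. Take $t_1=t+1$ and use (7.2). □

*Proof of Theorem 7.1.* We may assume $|F|\le1$. Write $\|\cdot\|_A$ for the norm of $L^2(A,\phi)$ in the variable $y$. We begin with the inequality

$$t\int\big(P_tF(y)-P_tF(0)\big)^2\phi(dy)\le\operatorname{Var}F(Y(t)),\tag{7.4}$$

which is the first term of the Poisson chaos expansion [9]. To see it directly, let $g$ be bounded and supported on a set of finite $\phi$-measure. The sum of $g$ over the jumps in $[0,t]$ has variance $t\int g^2d\phi$. By the Mecke formula, its covariance with $F(Y(t))$ is $t\int g(y)(P_tF(y)-P_tF(0))\,d\phi$. The Cauchy–Schwarz inequality gives (7.4).

Define

$$M_t=\sup\big\{\|y\cdot\nabla P_tF(\tau y)\|_A:\ |F|\le1,\ 0\le\tau\le1\big\}.$$

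By translation, $M_t$ also bounds $\|y\cdot\nabla P_tF(x+\tau y)\|_A$ for each fixed $x$. Proposition 7.4 gives $M_{t_1}\le\sqrt{3D}$.

For any two densities $f_1,f_2$ and bounded $g$,

$$\Big|\int g\,(f_1-f_2)\Big|^2\le2\big\|\sqrt{f_1}-\sqrt{f_2}\big\|_2^2\int g^2(f_1+f_2).$$

Apply this to shifts of $q_r$. By scaling and (7.2), for $y\in A$, $r\ge1$ and $\tau,\tau'\in[0,1]$,

$$|P_rg(\tau y)-P_rg(\tau'y)|^2\le\frac1{8r}\big[P_r(g^2)(\tau y)+P_r(g^2)(\tau'y)\big].$$

Take $g=y\cdot\nabla P_tF$ and integrate over $y\in A$. By Fubini's theorem, the right side integrates to at most $M_t^2/(4r)$. Averaging over $\tau'$ with Minkowski's inequality, we find that $G=P_{t+r}F$ satisfies

$$\big\|y\cdot\nabla G(\tau y)-\big(G(y)-G(0)\big)\big\|_A\le\frac{M_t}{2\sqrt r}.\tag{7.5}$$

First use $r=1$. Then (7.4) and (7.5) give $M_{t+1}\le(t+1)^{-1/2}+M_t/2$. Since $(t-j)^{-1/2}\le(j+1)t^{-1/2}$ for integers $0\le j<t$, iteration yields

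$$M_t\le4t^{-1/2}+2^{t_1-t}\sqrt{3D}\le5t^{-1/2}$$

for all integers $t\ge C(p^2+\log d)$.

Now use $r=t$ and $\tau=0$, and put $T=2t$. Then (7.4) and (7.5) give

$$\sqrt T\,\|y\cdot\nabla P_TF(0)\|_A\le\sqrt{\operatorname{Var}F(Y(T))}+5T^{-1/2}.$$

Apply this to $F(T^{-E}\,\cdot)$ in place of $F$. The variance becomes $\operatorname{Var}F(Y)$, and the square of the left side becomes

$$T\int_A(\theta\cdot T^{-E}y)^2\phi(dy)=\int_{T^{-E}A}(\theta\cdot y)^2\phi(dy).$$

The complement of $T^{-E}A$ has $\phi$-measure at most $TD$, so this is at least $\sigma_{TD}(\theta)^2$. Choose the smallest admissible $T$ with $5T^{-1/2}\le\gamma$. Then $TD\le\delta$, and $\sigma_\delta(\theta)\le\sigma_{TD}(\theta)$. □

## 8. Hedging bound proof for nonlinear hedges

Rescale $Y_0$ so that $\sigma=1$. Theorems 3.1 and 7.1 combine to give

$$|\partial_0P_1F(0)|\le B^{-1}\delta^\varepsilon\Big(\sqrt{\operatorname{Var}F(Y)}+\gamma\|F\|_\infty\Big),\qquad\delta\le Cp^3\gamma^{-2}d\log d.\tag{8.1}$$

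Let $h_*=\frac12\log(2\pi e)$ be the entropy of the standard normal law.

**Proposition 8.1.** $h(Y_0\mid Z)\ge h_*-\log(1/B)-\varepsilon\log(d\log d)-C\varepsilon\log(p/\varepsilon)$.

*Proof.* We use a monotone transport, as in the proofs of Gaussian inequalities in [7]. Let $\Psi$ be the distribution function of a standard normal variable conditioned to lie in $[-1/\varepsilon,1/\varepsilon]$. This law has variance at most 1 and entropy $h(\Psi)\ge h_*-C\varepsilon$. Write $q(\cdot\mid z)$ for the conditional density of $Y_0$, and define

$$F(y_0,z)=\Psi^{-1}\Big(\int_{-\infty}^{y_0}q(x\mid z)\,dx\Big).$$

Then $F(Y)$ has law $\Psi$, and $\partial_0F=q(y_0\mid z)/\Psi'(F)\ge0$. Since $q$ and $\partial_0q$ are integrable, $q(\cdot,z)$ vanishes at infinity for almost every $z$. Integration by parts gives $\partial_0P_1F(0)=-\int F\,\partial_0q=\mathbb E\,\partial_0F(Y)$. By Jensen's inequality,

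$$\log\partial_0P_1F(0)\ge\mathbb E\log\partial_0F(Y)=h(\Psi)-h(Y_0\mid Z).$$

On the other hand, (8.1) with $\gamma=\varepsilon^2$ gives

$$\partial_0P_1F(0)\le(1+\varepsilon)B^{-1}(Cp^3\varepsilon^{-4}d\log d)^\varepsilon.$$

Combining the two bounds proves the claim. □

**Proposition 8.2.** *Let $0<\delta\le1/2$ and $\theta_0=1$. Suppose that $v^2=\int_{|y_0|\le r_\delta}(\theta\cdot y)^2d\phi$ is finite. Then*

$$h(Y_0\mid Z)\le h_*+e^{-\delta}\log v+C\delta\log(1/\delta).$$

*If $\theta=e_0$, the same bound holds for $h(Y_0)$.*

*Proof.* Let $J=1$ if there is a jump with $|y_0|>r_\delta$ by time one, and $J=0$ otherwise. Then $\mathbb P(J=0)=e^{-\delta}$. Conditioning on $J$ lowers entropy by at most the Shannon entropy of $J$, which is at most $C\delta\log(1/\delta)$. Given $J=0$, the variable $\theta\cdot Y$ has variance $v^2$. Therefore

$$h(Y_0\mid Z,J=0)\le h(\theta\cdot Y\mid J=0)\le h_*+\log v.$$

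Given $J=1$, the variable $Y_0$ is the sum of a constant $c$, a centered variable with standard deviation $\delta^{-\varepsilon}\le1/\delta$, and the large jumps. The expected number of these jumps is at most 2. Each has absolute value equal to $r_\delta\le1/\delta$ times a standard Pareto variable of index $\alpha_0>1$. Hence

$$\mathbb E\big(|\delta(Y_0-c)|^{1/2}\mid J=1\big)\le5.$$

Gibbs' inequality with the density $\frac14e^{-\sqrt{|x|}}$ gives $h(Y_0\mid J=1)\le C+\log(1/\delta)$. Average the two bounds over $J$, using $\mathbb P(J=1)\le\delta$. When $\theta=e_0$, the argument does not need the conditioning on $Z$. □

Taking $\theta=e_0$ and $\delta=\varepsilon$ bounds $h(Y_0)$ from above. For a lower bound, apply Proposition 8.1 with $d=2$ and with $Z$ an independent stable variable whose index tends to 2, so that $B\to1$. Together these give

$$|h(Y_0)-h_*|\le C\varepsilon\log(1/\varepsilon).\tag{8.2}$$

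*Proof of Theorem 5.1.* Let $F(y_0,z)$ be $(y_0-g(z))/r$ truncated to $[-1,1]$. Since $Y$ has a density, dominated convergence gives $\partial_0P_1F(0)=\mathbb P(|Y_0-g(Z)|\le r)/r$. Now (8.1) with $\gamma=1$ proves (5.1). Proposition 8.1 and (8.2) prove (5.2). □

Two examples supply the lower bounds in Theorem 5.2.

**Example 8.3.** Take the law in Example 3.2, and put $b=\log(1/B)$ and $\delta=\varepsilon/(1+b)$. By (3.2), Proposition 8.2 applies with $v=B\delta^{-\varepsilon}$. We have

$$e^{-\delta}\log v\le-(1-\delta)b+\varepsilon\log(1/\delta)\le-b+\varepsilon+\varepsilon\log(1/\delta).$$

In view of (8.2),

$$I(Y_0;Z)\ge b-C\varepsilon\log\big((1+b)/\varepsilon\big).\tag{8.3}$$

**Example 8.4.** Here we divide the shocks among $N=d-1$ hedging assets, so that each reveals its own largest shock. Let $\Pi$ be a unit rate Poisson process on $(0,\infty)$ with first point $\Gamma$. For $1/2<a<1$ write

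$$\Sigma_a=\int_0^\infty s^{-a}\big(\Pi(ds)-ds\big)=\Gamma^{-a}+U_a.$$

Given $\Gamma=x$, the remainder $U_a$ is $-x^{1-a}/(1-a)$ plus a compensated Poisson integral over $(x,\infty)$. Hence

$$\mathbb E(U_a^2\mid\Gamma=x)=\frac{x^{2-2a}}{(1-a)^2}+\frac{x^{1-2a}}{2a-1}.\tag{8.4}$$

Since $\Gamma$ is standard exponential, $\mathbb EU_a^2<\infty$.

Let $(\xi_i,Z_i)$, $1\le i\le N$, be independent copies of $(\Sigma_{a_0},\Sigma_{a_1})$. With $\omega=a_0/a_1$, define

$$Y_0=\sqrt{2\varepsilon}\,N^{-a_0}\sum_{i=1}^N\xi_i,\qquad g(Z)=\sqrt{2\varepsilon}\,N^{-a_0}\sum_{i=1}^N(Z_i)_+^\omega.$$

Then $(Y_0,Z)$ satisfies the basic assumptions with $\sigma=1$. Putting $\Delta=(\Sigma_{a_1})_+^\omega-\Gamma^{-a_0}$, we have

$$\operatorname{Var}(Y_0-g(Z))=w^2N^{-2\varepsilon},\qquad w^2=2\varepsilon\operatorname{Var}(U_{a_0}-\Delta).\tag{8.5}$$

We check that $w$ is finite. If $\omega<1$, then $|\Delta|\le|U_{a_1}|^\omega\le1+|U_{a_1}|$, which is square integrable. Otherwise $1<\omega<2$, and

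$$|\Delta|\le2\big(\Gamma^{a_1-a_0}|U_{a_1}|+|U_{a_1}|^\omega\big).$$

For $m\ge2$, Rosenthal's inequality bounds the $m$th absolute moment of a compensated Poisson integral of $f$ by a multiple of $(\int f^2)^{m/2}+\int|f|^m$. Use this with $m=2\omega$, together with (8.4). It follows that $\mathbb E(\Delta^2\mid\Gamma=x)$ is bounded by a combination of the powers $x^{c-2a_0}$, with $c\in\{1,2,\omega,2\omega\}$. All these exponents exceed $-1$, so $w<\infty$.

By (8.5), $h(Y_0\mid Z)\le h_*+\log w-\varepsilon\log N$. With (8.2) we conclude that

$$I(Y_0;Z)\ge\varepsilon\log(d-1)-\log w-C\varepsilon\log(1/\varepsilon).\tag{8.6}$$

If $\alpha_0\to2$ with $\alpha_1$ fixed, then eventually $\omega<1$, and $\mathbb E\Delta^2$ stays bounded. Also $2\varepsilon\,\mathbb EU_{a_0}^2\to1$ by (8.4). Hence $\limsup w\le1$ in this limit.

For fixed indices, the hedging error in (8.5) is of order at most $d^{-\varepsilon}$. By Chebyshev's inequality, the power of $d$ in (5.1) cannot be lowered.

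*Proof of Theorem 5.2.* Part (a) follows from (5.2) and (8.3). Parts (b) and (c) follow from (5.2) and (8.6). For (c), use $\limsup w\le1$, the fact that $B\to1$, and the bound

$$\varepsilon\log\log d\le\varepsilon\sqrt{\log d}\le\sqrt\varepsilon\,(1+\varepsilon\log d).\qquad\square$$

## 9. Conclusions

In an operator stable portfolio model, the tail indices limit the dependence that a spectral measure can express. For a diagonal exponent with no normal component, linear hedging with assets of other indices leaves at least the fraction $B$ of the trimmed volatility, and this constant is exact. The same constant limits trimmed regression in the domain of attraction under diagonal norming. For indices in $(1,2)$, nonlinear hedges can gain the further power $d^{1/\alpha_0-1/2}$ and no larger power. We have not determined whether the factor $(\log d)^\varepsilon$ in (5.1) is needed.

These results show what can be achieved by replacing a normal factor with a nearly normal stable factor. When the other indices stay fixed in $(1,2)$, the new model approaches the independent one as the index approaches 2, unless the number of assets grows exponentially in $1/(2-\alpha_0)$. Strong dependence between a few such factors calls for a different class of models.
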